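# Sharp Limits of Event-Triggering in Multivariable Newton Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many control updates Newton-based extremum seeking needs when its unfiltered Newton signal is sampled and held, whatever the triggering rule. The map is a strictly convex quadratic in $n\ge3$ inputs, with Hessian eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $\kappa$. The dither is sinusoidal and sufficiently fast, and the inverse Hessian estimate starts at its true value. For almost every eigenbasis, halving the estimation error with bounded overshoot takes $\Omega(\lambda_n/\lambda_2)$ updates, even if the trigger knows the map. A causal trigger attains this order if the minimum value is positive and all dither harmonics are at least $2n-2$. For positive minimum values and large $m$, the best dither with harmonics at most $m$ needs $\Theta(1+\kappa m^{-1/(n-2)})$ updates in the worst case. For a fixed dither, a scalar gain and a bounded ratio of minimum value to $\lambda_n$, the best dwell time compatible with a Hessian-independent exponential estimate is $\Theta(1/\kappa)$, and periodic sampling attains it. Triggering each channel separately makes both the rate and the dwell time independent of the Hessian.

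**Keywords:** Newton-based extremum seeking; Event-triggered control; Lower bounds; Dwell time; Multivariable maps; Dither design.

## 1. Introduction

Extremum seeking optimizes an unknown map by probing it with periodic signals, and its standard analysis rests on averaging [8]. In the gradient-based version, the unknown Hessian sets the convergence rate. Newton-based versions [10,5] estimate the Hessian and cancel it, so that the designer assigns the rate of the average system.

Event-triggered control has a different purpose, which is to refresh the actuator only when needed [17,7]. Well-chosen events can outperform periodic sampling [3], and dynamic triggering rules can reduce their number further [6].

The two methods were combined for gradient-based seeking in [11], and later in discrete time [12]. Rodrigues, Oliveira, Krstić and Tabuada treated Newton-based seeking for scalar maps in [14] and for multivariable maps in [15]. From an average model, [15] derives a decay rate and a minimum inter-execution time that do not deteriorate with the condition number of the Hessian. It leaves dynamic triggering as future work.

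Two other recent designs are gradient-based. The small-gain design of [13] is analyzed without averaging and guarantees a dwell time inversely proportional to the dither frequency. The hybrid design of [1] obtains a dwell time by low-pass filtering the gradient estimate before sampling it. Each of these works analyzes particular triggers. To our knowledge, no lower bound valid for all triggers has been given for these loops.

In this paper, we keep the control law of [15] and optimize over all event sequences. A held sample of the Newton signal is parallel to the inverse Hessian applied to a point of the demodulation curve. With three or more inputs, that curve misses most directions. The inverse Hessian amplifies the miss, and the estimate has to zigzag. For quadratic maps, a fast dither and an accurately initialized Hessian estimate, we prove the following.

- One geometric quantity determines, within a factor $8n$, the number of updates needed to halve the error with bounded overshoot (Theorem 1).
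- For $n\ge3$ and almost every eigenbasis, this number has order $\lambda_n/\lambda_2$. The upper bound requires harmonics of at least $2n-2$ (Theorem 2).
- For $n\ge3$, harmonics up to $m$ can reduce the worst case only from $\kappa$ to $\kappa m^{-1/(n-2)}$. Frequencies with one deliberate resonance achieve this (Theorem 3).
- For $n\ge3$, no trigger gives the non-averaged loop both the decay and the dwell time stated in [15] for all Hessians (Corollary 1). With a scalar gain, periodic sampling already has the best possible order of dwell time (Theorem 4).
- The obstruction disappears if the channels are sampled at different instants (Theorem 5).

The upper bounds in Theorems 1–3 assume a positive minimum value and count updates without limiting time. The lower bounds do not cover loops that low-pass filter the vector gradient estimate, as in [1], or that adapt the dither to the Hessian.

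**Notation.** Vector norms are Euclidean, matrix norms are induced, and $\operatorname{cond}A=\|A\|\|A^{-1}\|$. The mean over $\varphi\in[0,2\pi]$ is written $\langle\cdot\rangle$. Constants in $\mathcal O(1/\omega)$ may depend on the map and the tuning, but never on time or on the event sequence.

## 2. Review of the Event-Triggered Multivariable Newton-based Extremum Seeking

### 2.1 Map and Dither Signals

Let $n\ge2$ and
$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad H=H^\top>0 .$$
The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$, and $\kappa=\lambda_n/\lambda_1$. The input is $\theta=\hat\theta+S(\omega t)$, the estimation error is $x=\hat\theta-\theta^*$, and the dither period is $T=2\pi/\omega$. With amplitudes $a_i>0$, the dither and demodulation signals are
$$S_i(\varphi)=a_i\sin\nu_i\varphi,\qquad M_i(\varphi)=\frac{2}{a_i}\sin\nu_i\varphi,$$
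$$N_{ii}(\varphi)=-\frac{8}{a_i^2}\cos2\nu_i\varphi,\qquad N_{ij}(\varphi)=M_i(\varphi)M_j(\varphi)\quad(i\neq j).$$

**Assumption 1.** The harmonics $\nu_i$ are positive integers with greatest common divisor one, and $\sum_i l_i\nu_i\ne0$ for all integers $l_i$ with $0<\sum_i|l_i|\le4$. We write $m=\max_i\nu_i$.

This slightly strengthens the condition in [15] and holds throughout. It implies that polynomials of degree at most four in the $\sin\nu_i\varphi$ have the same means as for independent phases. Hence $Y(\varphi,x):=Q(\theta^*+x+S(\varphi))$ satisfies
$$\langle MY(\cdot,x)\rangle=Hx,\qquad\langle NY(\cdot,x)\rangle=H. \tag{1}$$

We can also write
$$M(\varphi)=\sin\varphi\;p(\cos\varphi), \tag{2}$$
where $p_i$ is a polynomial of degree $\nu_i-1$. The vector $p$ has no zero in $[-1,1]$, because $M$ vanishes only on $\pi\mathbb Z$ and $|p_i(\pm1)|=2\nu_i/a_i$.

### 2.2 Riccati Filter and Sample-and-Hold Tuning Law

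With $\hat G=M(\omega t)y$, the closed loop of [15] is
$$\dot x=u,\qquad\dot\Gamma=\omega_r\Gamma-\omega_r\Gamma N(\omega t)y\,\Gamma, \tag{3}$$
$$u(t)=-K\Gamma(t_j)\hat G(t_j),\qquad t\in[t_j,t_{j+1}). \tag{4}$$
Here $\omega_r>0$, and $K$ is diagonal with positive entries, the extreme ones being $k_{\min}$ and $k_{\max}$. We put $\chi=k_{\max}/k_{\min}$.

An *event sequence* is any finite or infinite sequence $0=t_0<t_1<\cdots$. Since $M(0)=0$, we have $u=0$ before $t_1$.

### 2.3 Guarantees Derived from the Average System

In [15], an event occurs when the sampling error exceeds $\bar\sigma\|\Gamma\hat G\|$, where $\bar\sigma=\sigma/\alpha$ is a ratio of design parameters. Theorem 2 of [15] and its proof transfer two local conclusions from the average system to (3)–(4):
$$\|x(t)\|\le C_0e^{-\mu t}\|x(0)\|+\mathcal O(1/\omega), \tag{5}$$
$$t_{j+1}-t_j\ge\frac{1}{\|K\|\bar\sigma(1+\bar\sigma)}-\mathcal O(1/\omega). \tag{6}$$
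The constants $C_0$ and $\mu$ do not depend on $H$. The admissible values of $\alpha$ can be chosen from a bound on $\|H\|$ alone.

## 3. Newton-based Extremum Seeking under Arbitrary Triggering

### 3.1 Hessian Estimate along an Arbitrary Event Sequence

As in [5], the matrix $X=\Gamma^{-1}$ obeys the linear equation $\dot X=\omega_r(Ny-X)$, and $\Gamma$ exists as long as $X$ is invertible. Put $E=X-H$.

**Lemma 1.** *Suppose that $|Q^*|\le L\lambda_n$, and that $\|x\|\le R'$ and $\|Hu\|\le U\lambda_n$ on $[0,t]$. Then*
$$\|E(t)-e^{-\omega_rt}E(0)\|\le c\lambda_n(1+U)/\omega,$$
*where $c$ depends only on the dither, $\omega_r$, $L$ and $R'$.*

*Proof:* By (1), the function $\Phi(\varphi,x)=\int_0^\varphi(NY-H)\,d\varphi'$ is periodic in $\varphi$. Thus $\|\Phi\|\le c\lambda_n$. Since $\partial_xY\,u=(x+S)^\top Hu$, also $\|\partial_x\Phi\,u\|\le c\|Hu\|$. The matrix $Z=E-(\omega_r/\omega)\Phi(\omega t,x)$ satisfies $Z(0)=E(0)$ and
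$$\dot Z=-\omega_rZ-\frac{\omega_r}{\omega}\left(\omega_r\Phi+\partial_x\Phi\,u\right).$$
Variation of constants gives the bound. $\square$

Now fix the map, the tuning and $R'$, and let $\|E(0)\|\le\lambda_1/2$. While $\|x\|\le R'$ and $\|E\|\le3\lambda_1/4$, we have $\|\Gamma\|\le4/\lambda_1$, so $u$ is bounded independently of $\omega$ and of the events. For large $\omega$, Lemma 1 then prevents $\|E\|$ from reaching $3\lambda_1/4$. Therefore, as long as $\|x\|\le R'$,
$$\|E(t)\|\le\|E(0)\|+\mathcal O(1/\omega),\qquad u=\mathcal O(1). \tag{7}$$

### 3.2 Update Complexity

Errors are measured by $\|Wx\|$, with $W$ invertible. Fix $R>0$ and an overshoot factor $C\ge1$.

**Definition 1 (Update Complexity).** A *$C$-transfer* is a solution of (3)–(4) on an interval $[0,t_f]$, with $x(0)\neq0$, such that
$$\|Wx(t)\|\le C\|Wx(0)\|\ \text{ on }[0,t_f],\qquad\|Wx(t_f)\|\le\tfrac12\|Wx(0)\|.$$
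Its *cost* is the number of events in $(0,t_f)$. The *update complexity* $\mathcal N$ is the least integer with the following property: for all sufficiently large $\omega$, every initial state with $\|Wx(0)\|=R$ and $\Gamma(0)=H^{-1}$ admits a $C$-transfer of cost at most $\mathcal N$.

The events may depend on the map and on the initial state. A lower bound on $\mathcal N$ therefore covers static, dynamic, periodic and self-triggered rules alike.

For an invertible matrix $B$, define
$$\varrho(B)=\min_{\|w\|=1}\ \sup_{M(\varphi)\ne0}\frac{|w^\top BM(\varphi)|}{\|BM(\varphi)\|}.$$
It satisfies
$$\varrho(AB)\ge\frac{\varrho(B)}{\operatorname{cond}A},\qquad\varrho(I)\ge\frac{\min_ia_i}{\sqrt{2n}\,\max_ia_i}. \tag{8}$$
The first inequality follows by testing $B$ against the normalized vector $A^\top w$. The second follows from $\langle MM^\top\rangle=2\operatorname{diag}(a_i^{-2})$.

**Theorem 1.** *Let $\varrho=\varrho(WKH^{-1})$. Then $\mathcal N\ge1/(4C\varrho)$. If $C\ge2$ and $Q^*>0$, then also*
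$$\mathcal N\le n\left\lceil\frac{2}{C\varrho}\right\rceil .$$
*This upper bound is achieved by a causal trigger that is not given $H$, $\theta^*$ or $Q^*$.*

*Proof:* The proof has two parts, one for each bound. Write $\xi=Wx$ and $B=WKH^{-1}$. By (7), $\Gamma=H^{-1}+\mathcal O(1/\omega)$ while $\|\xi\|\le CR$. Hence a nonzero velocity $\dot\xi$ sampled at phase $\varphi$ has direction
$$-\operatorname{sgn}(y)\,\frac{BM(\varphi)}{\|BM(\varphi)\|}+\mathcal O(1/\omega), \tag{9}$$
uniformly in $\varphi$.

*A. Lower Bound*

Suppose that $\xi(0)=Rw$ for a unit vector $w$, and that every held velocity satisfies $|w^\top\dot\xi|\le\beta\|\dot\xi\|$. Between events, $\xi$ moves along a segment inside the ball of radius $CR$. Such a segment has length at most $2CR$, so it changes $w^\top\xi$ by at most $2CR\beta$. A transfer must decrease $w^\top\xi$ by at least $R/2$, and $\xi$ is at rest before $t_1$. Thus
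$$\text{cost}\ \ge\ \frac{1}{4C\beta}. \tag{10}$$
Take for $w$ the minimizer in the definition of $\varrho$. By (9), we may use $\beta=\varrho+\mathcal O(1/\omega)$. Letting $\omega\to\infty$ proves the lower bound.

*B. Upper Bound*

We use the chattering construction of relaxed control [4]. Let $D$ be the set of unit vectors $BM(\varphi)/\|BM(\varphi)\|$. It is symmetric because $M$ is odd. By separation, its convex hull contains the open ball of radius $\varrho$. Hence
$$\tfrac34\xi(0)=\sum_i\ell_id_i,\qquad d_i\in D,\quad\ell_i>0,\quad\sum_i\ell_i\le R/\varrho .$$
At most $n$ terms are needed. Indeed, if the $d_i$ are linearly dependent, we shift the $\ell_i$ along a dependence, in the sense that does not increase their sum, until one of them vanishes.

Let $J=\lceil2/(C\varrho)\rceil$. Consider the polygon that starts at $\xi(0)$ and repeats $J$ times the cycle of displacements $-\ell_id_i/J$. It ends at $\xi(0)/4$. Each cycle has length at most $CR/2$, and its endpoints have norm at most $R$. So the polygon stays in the ball of radius $R+CR/4\le3CR/4$.

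To follow an edge, sample at the phase that defines $d_i$. Hold the sample until $\xi$ has travelled the distance $\ell_i/J$, and then until the phase of the next edge recurs. Since $y\ge Q^*>0$, each hold ends in finite time. By (9) and (7), the error in direction and the additional travel are both $\mathcal O(1/\omega)$. For large $\omega$, the trajectory is therefore a $C$-transfer of cost at most $nJ$.

Finally, let the first event occur after time $T$. Then $x$ is constant during the first period, and (1) gives $H$ and $x(0)$ from the measured output. These data and the known held values of $u$ determine the schedule above. $\square$

Since $\lceil2/(C\varrho)\rceil\le8\lceil1/(4C\varrho)\rceil$, the two bounds differ by a factor of at most $8n$.

**Remark 1.** The same proof applies to the gradient law, obtained by setting $\Gamma\equiv I$, with $B=WK$. Take $W=I$, $K=kI$, equal amplitudes, $C\ge2$ and $Q^*>0$. By (8), that law needs at most $n\lceil\sqrt{2n}\rceil$ updates for every Hessian. The lower bounds below are thus caused by the Newton correction itself.

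## 4. Dependence on the Hessian and on the Dither

In this section $W=I$, except in Remark 3. The next lemma holds at every dither frequency and allows an inexact Hessian estimate.

**Lemma 2.** *Let $P$ be the orthogonal projection onto $\operatorname{span}\{v_1,\dots,v_d\}$, with $d<n$. Suppose that $\|PM(\varphi)\|\ge\delta\|M(\varphi)\|$ for all $\varphi$, with $\delta>0$. Then*
$$\varrho(H^{-1})\le\frac{\lambda_d}{\delta\lambda_n}.$$
*Moreover, every $C$-transfer with $x(0)$ parallel to $K^{-1}v_n$, and with $\|E(t_j)\|\le\varepsilon$ at its events, has cost at least*
$$\frac{\delta\lambda_n}{4C\chi(\lambda_d+2\varepsilon)}. \tag{11}$$

*Proof:* Let $z=X^{-1}M(\varphi)$ with $\|E\|\le\varepsilon$, so that $M=Hz+Ez$. Then
$$\delta\|M\|\le\|PM\|\le(\lambda_d+\varepsilon)\|z\|,\qquad\lambda_n|v_n^\top z|\le\|M\|+\varepsilon\|z\|.$$
Since $\delta\le1$, it follows that $|v_n^\top z|\le\beta\|z\|$ with $\beta=(\lambda_d+2\varepsilon)/(\delta\lambda_n)$. The case $\varepsilon=0$ is the first claim.

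For $w=K^{-1}v_n/\|K^{-1}v_n\|$, we get $|w^\top Kz|\le k_{\max}\beta\|z\|\le\chi\beta\|Kz\|$. Every held velocity is a multiple of such a vector $Kz$, so (10) gives (11). $\square$

### 4.1 Almost Every Eigenbasis

**Theorem 2.** *Let $n\ge3$ and $C\ge2$. For almost every orthonormal basis $v_1,\dots,v_n$ there is $c>0$, depending only on the basis, the dither and $\chi$, such that for all eigenvalues $0<\lambda_1\le\dots\le\lambda_n$,*
$$\mathcal N\ge\frac{c\,\lambda_n}{C\lambda_2}.$$
*If, in addition, $Q^*>0$ and $\min_i\nu_i\ge2n-2$, then*
$$\mathcal N\le n\left\lceil\frac{\lambda_n}{c\,C\lambda_2}\right\rceil .$$

*Proof:* By Theorem 1 and (8), it suffices to bound $\varrho(H^{-1})$ above and below by constant multiples of $\lambda_2/\lambda_n$.

*A. Lower Bound on $\mathcal N$*

Fix $v_1$. The polynomial $v_1^\top p$ has finitely many zeros in $[-1,1]$. At each of them, $p$ is a nonzero vector of $v_1^\perp$. Almost every unit vector $v_2\in v_1^\perp$ is orthogonal to none of these vectors. For such a pair, the projection $Pp$ with $d=2$ does not vanish on $[-1,1]$. By compactness and (2), Lemma 2 applies with some $\delta>0$.

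*B. Upper Bound on $\mathcal N$*

By Lemma 3 in the Appendix, for almost every $v_1$ there are values $M^{(2)},\dots,M^{(n)}$ of $M$ that form a basis of $v_1^\perp$. Choose another value $M^{(1)}$ with $v_1^\top M^{(1)}\neq0$.

For a unit vector $w$, write $Hw=\sum_ib_iM^{(i)}$. There is a constant $c'$, depending only on these vectors and $v_1$, such that $|b_i|\le c'\lambda_n$ for all $i$. Taking the inner product with $v_1$ shows that we may also assume $|b_1|\le c'\lambda_1$. Furthermore,
$$\|H^{-1}M^{(1)}\|\le\frac{\|M^{(1)}\|}{\lambda_1},\qquad\|H^{-1}M^{(i)}\|\le\frac{\|M^{(i)}\|}{\lambda_2}\quad(i\ge2).$$
Hence $\sum_i|b_i|\,\|H^{-1}M^{(i)}\|\le c''\lambda_n/\lambda_2$. Since $1=\sum_ib_i\,w^\top H^{-1}M^{(i)}$, some $i$ satisfies
$$\frac{|w^\top H^{-1}M^{(i)}|}{\|H^{-1}M^{(i)}\|}\ge\frac{\lambda_2}{c''\lambda_n}.\qquad\square$$

Thus the choice of the sampling instant can neutralize the smallest eigenvalue, but generically no other.

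**Remark 2.** Some condition on the harmonics is needed for the upper bound. If $\nu_1=1$, then $|\sin\nu_i\varphi|\le\nu_i|\sin\nu_1\varphi|$. Lemma 2 then applies with $d=1$ whenever $v_1$ is close to the first coordinate axis, and gives the order $\lambda_n/\lambda_1$.

The restriction $n\ge3$ is also needed. If $n=2$ and both harmonics exceed one, every $w^\top M$ vanishes somewhere in $(0,\pi)$, by the first step in the Appendix. Then $M$ takes every direction, so $\varrho=1$. In that case $\mathcal N\le2$ whenever $C\ge2$ and $Q^*>0$.

### 4.2 The Best Dither for the Worst Hessian

**Theorem 3.** *Let $n\ge3$ and $C\ge2$.*

*(i) For every dither, every $\lambda_n>0$ and every $\kappa\ge1$, there is a Hessian with norm $\lambda_n$ and condition number $\kappa$ for which*
$$\mathcal N\ge\frac{\kappa}{12C\chi\,(4\pi m)^{1/(n-2)}}.$$

*(ii) Let $q\ge160n$ be a multiple of $7$. Take equal amplitudes and*
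$$\nu_i=7q^{i-1}\quad(i<n),\qquad\nu_n=6(1+q+\dots+q^{n-2}). \tag{12}$$
*Then Assumption 1 holds with $m=7q^{n-2}$. For every Hessian and every $Q^*>0$,*
$$\mathcal N\le n\left\lceil\frac{2\chi}{C}\left(1+\frac{96\pi n\kappa}{q}\right)\right\rceil .$$

Given a sufficiently large budget $m$, take the largest admissible $q$ with $7q^{n-2}\le m$. For $Q^*>0$, the best worst-case complexity is then $\Theta(1+\kappa m^{-1/(n-2)})$, with constants depending on $n$, $C$ and $\chi$. In particular, a bounded number of updates requires harmonics of order $\kappa^{n-2}$.

*Proof:* We first show that every dither misses a cap of directions, and then that (12) misses only caps of comparable size.

*A. A Direction Missed by the Dither*

By the spherical Crofton formula [16], the length of a curve on the unit sphere is $\pi$ times its mean number of intersections with hyperplanes through the origin. Each $w^\top p$ has at most $m-1$ zeros. So the curve $p/\|p\|$ on $[-1,1]$ has length at most $\pi(m-1)$.

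Let $\gamma=\frac12(4\pi m)^{-1/(n-2)}$. Cut the curve and its antipode into at most $2\pi m/\gamma$ arcs of length at most $\gamma$. The directions within angle $\gamma$ of one arc lie in a cap of angular radius $2\gamma$.

The convex hull of such a cap lies in a half-ball of radius $\sin2\gamma$ with the same base. By monotonicity of surface area, the cap has normalized measure at most $\frac12(2\gamma)^{n-1}$. The total measure of the caps is therefore at most $2\pi m(2\gamma)^{n-2}=\frac12$.

Choose a unit vector $v_n$ outside the caps, and set $\lambda_1=\dots=\lambda_{n-1}=\lambda_n/\kappa$. Since $\sin\gamma\ge2\gamma/3$, Lemma 2 applies with
$$d=n-1,\qquad\delta=\tfrac13(4\pi m)^{-1/(n-2)}. \tag{13}$$
Together with Theorem 1 and (8), this proves (i).

*B. A Resonant Dither*

For (12), we have $\sum_il_i\nu_i=\sum_{i<n}(7l_i+6l_n)q^{i-1}$. If $\sum_i|l_i|\le4$, every coefficient has modulus at most $28<q$. The sum can then vanish only if all coefficients do. This forces $7\mid l_n$, hence $l_n=0$ and $l=0$. Also $\nu_1=7$ and $\nu_n\equiv6\pmod 7$, so Assumption 1 holds.

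Put $\eta=24\pi n/q<\frac12$. We claim that every $g\ne0$ admits a multiple $g'$ of some $M(\varphi)$ with
$$\|g'-g\|\le\eta\|g\|. \tag{14}$$

Normalize $g$ so that $\max_i|g_i|=1$. For $s\in[\frac12,1]$, let $\vartheta_i(s)$ be either $\arcsin(sg_i)$ or $\pi-\arcsin(sg_i)$. Choose the branches so that $\vartheta_i$ is nondecreasing for $i<n$ and $\vartheta_n$ is nonincreasing. One of these functions varies by $\pi/3$. Hence $6\sum_{i<n}\vartheta_i-7\vartheta_n$ increases by at least $2\pi$, and at some $s$ it equals $2\pi l$ with $l\in\mathbb Z$.

For that $s$, put $\psi_1=(\vartheta_1+2\pi l)/7$ and $\psi_i=\vartheta_i/7$ for $1<i<n$. Then
$$7\psi_i\equiv\vartheta_i\quad(i<n),\qquad6\sum_{i<n}\psi_i\equiv\vartheta_n\pmod{2\pi}.$$
Let $b_i$ be the first base-$q$ digit of the fractional part of $\psi_i/2\pi$, and set $\varphi=2\pi\sum_{i<n}b_iq^{-i}$. Modulo $2\pi$, each $q^{i-1}\varphi$ lies within $2\pi/q$ of $\psi_i$. Consequently,
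$$|\sin\nu_i\varphi-sg_i|\le\frac{14\pi}{q}\quad(i<n),\qquad|\sin\nu_n\varphi-sg_n|\le\frac{12\pi(n-1)}{q}.$$
The Euclidean norm of these errors is at most $12\pi n/q$. The vector $g'=(\sin\nu_i\varphi)_i/s$ therefore satisfies (14).

It remains to pass from (14) to $\varrho(H^{-1})$. Let $B=\lambda_1H^{-1}$, so that $\|B\|=1$ and $\|B^{-1}\|=\kappa$. For a unit vector $w$, put
$$b=B^{-1}w,\qquad f=B^\top w,\qquad r=2\eta\|b\|,\qquad g=b+r\frac{f}{\|f\|}.$$
Then $f^\top g=1+r\|f\|$, and (14) gives $\|g'-g\|\le\eta(\|b\|+r)\le r$. Hence
$$w^\top Bg'=f^\top g'\ge1,\qquad\|Bg'\|\le1+2r\le1+4\eta\kappa .$$
Thus $1/\varrho(H^{-1})\le1+4\eta\kappa$. Theorem 1 and (8) give (ii). $\square$

The resonance $6\sum_{i<n}\nu_i=7\nu_n$ confines the phases to a torus of dimension $n-1$. Little is lost by this, because only the direction of $M$ matters.

**Remark 3.** Take $K=kI$ and $W=H^{1/2}$, so that progress and overshoot are measured by $\sqrt{Q(\hat\theta)-Q^*}$. Theorem 1 then involves $\varrho(H^{-1/2})$. The proofs above only estimate $\varrho$, so the bounds of Theorems 2 and 3 hold with $\sqrt{\lambda_n/\lambda_2}$ and $\sqrt\kappa$ in place of $\lambda_n/\lambda_2$ and $\kappa$.

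### 4.3 Consequence for the Dwell Time

**Corollary 1.** *Let $n\ge3$, $C_0\ge1$, $\mu>0$ and $R>0$. Take the Hessian constructed for Theorem 3(i) and any $Q^*$. Let $x(0)$ have norm $R$ and be parallel to $K^{-1}v_n$, and let $\|E(0)\|\le\lambda_1/2$. For all sufficiently large $\omega$, every event sequence for which*
$$\|x(t)\|\le C_0e^{-\mu t}R+R/4,\qquad t\ge0, \tag{15}$$
*satisfies*
$$\inf_j\,(t_{j+1}-t_j)\le\frac{36(C_0+1)\chi\,(4\pi m)^{1/(n-2)}\ln(4C_0)}{\mu\,\kappa}.$$

*Proof:* By (15), the solution is a $(C_0+1)$-transfer with $t_f=\ln(4C_0)/\mu$. By (7), $\|E\|\le\lambda_1$ on $[0,t_f]$. Use (11) with (13) and $\varepsilon=\lambda_1$. The shortest inter-execution interval is at most $t_f$ divided by the cost. $\square$

For large $\omega$, (5) implies (15). Both $R$ and $\|H\|$ are arbitrary in the corollary. Hence, for large $\kappa$, estimates (5) and (6) cannot hold together, even locally, under any triggering rule.

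## 5. Stability Analysis of Two Sampling Mechanisms

### 5.1 Periodic Sampling Has the Optimal Order

Let $m'=3m+1$. For an integer $\ell\ge0$, sample at the instants
$$t_j=jh,\qquad h=\frac{2\pi}{\omega}\left(\ell+\frac1{m'}\right). \tag{16}$$
As in a stroboscope, the phase advances by $2\pi/m'$ per sample. The integer $\ell$ keeps $h$ from shrinking as $\omega$ grows.

**Theorem 4.** *Let $K=kI$ and $R,L>0$. There are $c,\Delta_0>0$, depending only on the dither, $k$, $\omega_r$, $R$ and $L$, with the following property. If*
$$|Q^*|\le L\lambda_n,\quad\|x(0)\|\le R,\quad\|E(0)\|\le\frac{\lambda_1}{8},\quad\Delta:=\kappa h+\frac{\kappa^2}{\omega}\le\Delta_0,$$
*then the solution of (3)–(4) with events (16) exists for all $t\ge0$ and satisfies*
$$\|x(t)\|\le e^{-2kt/3}\|x(0)\|+c\Delta. \tag{17}$$

*Proof:* Dividing $y$ by $\lambda_n$ and multiplying $\Gamma$ by $\lambda_n$ leaves the loop unchanged, so assume $\lambda_n=1$. Below, $c$ denotes constants of the stated kind. We work on the maximal interval on which $\|x\|\le R+1$ and $\|E\|\le\lambda_1/4$.

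*A. Bounds within One Cycle*

On this interval, $\|\Gamma\|\le4\kappa/3$, and both $\|\Gamma H-I\|$ and $\|H\Gamma-I\|$ are at most $1/3$. Since $K$ is scalar,
$$\|u\|\le c\kappa,\qquad\|Hu\|\le c.$$
Lemma 1 gives $\|E(t)-e^{-\omega_rt}E(0)\|\le c/\omega\le c\Delta\lambda_1$. So $\|E\|<\lambda_1/4$ if $\Delta_0$ is small.

Let $s$ be a multiple of $m'h$, and let $t_j\in[s,s+m'h)$. From $\Gamma(t_j)-\Gamma(s)=\Gamma(t_j)\big(E(s)-E(t_j)\big)\Gamma(s)$, we obtain
$$\|\Gamma(t_j)-\Gamma(s)\|\le c\kappa^2(h\lambda_1+1/\omega)=c\Delta .$$
Moreover,
$$|y(t_j)-Y(\omega t_j,x(s))|\le c\,\|H(x(t_j)-x(s))\|\le ch .$$

*B. Contraction over One Cycle*

The trigonometric polynomial $MY(\cdot,x(s))$ has degree at most $3m<m'$. Its average over the $m'$ equally spaced phases of a cycle is therefore exactly $Hx(s)$, by (1). Part A now gives
$$\big\|x(s+m'h)-\big(I-km'h\,\Gamma(s)H\big)x(s)\big\|\le ch\Delta .$$
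For small $\Delta_0$ we have $km'h\le1$, and the matrix in this formula has norm at most $1-2km'h/3$. Summing the geometric series proves (17) at the cycle endpoints.

Within a cycle, $x$ moves by at most $c\kappa h$, and the exponential term changes by at most $ch$. Thus (17) holds on the whole interval, with a larger $c$. For small $\Delta_0$, it implies $\|x\|<R+1$. Neither defining bound is reached, so the interval is $[0,\infty)$. $\square$

If $\omega$ exceeds a suitable multiple of $\kappa^2$, we can choose $\ell$ so that $h$ has order $1/\kappa$ and $c\Delta\le R/4$. This requires only an upper bound on $\kappa$. Then (15) holds with $C_0=1$ and $\mu=2k/3$. For a fixed dither and $n\ge3$, Corollary 1 shows that no event-triggered rule improves this worst-case dwell time by more than a constant factor.

### 5.2 Asynchronous Triggering Removes the Obstruction

The lower bounds rely on all components of $u$ being sampled at the same instant. We now give each component its own events, in the spirit of [9]. Put $z=\Gamma\hat G$, and fix $\tau\in(0,1/k_{\max}]$. Assume $T<\tau$.

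**Definition 2 (Mean-Crossing Trigger).** Let $u(0)=0$ and $s_l=T+l\tau$ for $l\ge0$. For each channel $i$:

1. At time $s_l$, find the last instant $s_{l,i}\in[s_l-T,s_l]$ at which $z_i$ equals its mean over that window. Such an instant exists by continuity.
2. At time $s_{l,i}+T$, set $u_i=-K_{ii}z_i(s_{l,i}+T)$. Hold this value until the next event of channel $i$.

This rule is causal and model-free. Each held value is still an unfiltered sample of the signal used in [15].

**Theorem 5.** *Fix the map, the tuning and $R>0$. Let $\|x(0)\|\le R$ and $\|E(0)\|\le\lambda_1/(4\chi)$. For all sufficiently large $\omega$, the loop (3) with Definition 2 satisfies*
$$\|x(t)\|\le e^{-k_{\min}t/2}\|x(0)\|+\mathcal O(1/\omega),\qquad t\ge0 .$$
*Successive events of each channel are at least $\tau-2\pi/\omega$ apart.*

*Proof:* We treat stability first and the inter-execution times second.

*A. Stability Analysis*

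The argument for (7) also applies to asynchronous holds. For large $\omega$, and while $\|x\|\le R+1$, it gives $\|E\|\le\lambda_1/(3\chi)$. Hence $\|\Gamma H-I\|=\|\Gamma E\|\le1/(2\chi)$. In addition, $\dot x$ and $\dot\Gamma$ are bounded independently of $\omega$.

Thus $x$ and $\Gamma$ vary by $\mathcal O(T)$ on $[s_l-T,s_l+T]$. By periodicity of the dither and by (1),
$$z_i(s_{l,i}+T)=z_i(s_{l,i})+\mathcal O(T)=\big(\Gamma(s_l)Hx(s_l)\big)_i+\mathcal O(T).$$
All channels are updated by time $s_l+T$. Therefore, for $0\le s\le\tau$,
$$x(s_l+s)=\big(I-sK\Gamma(s_l)H\big)x(s_l)+\mathcal O(T).$$
The matrix has norm at most $1-sk_{\min}+sk_{\max}/(2\chi)=1-sk_{\min}/2$. Iterating from $x(s_0)=x(0)$ proves the estimate while $\|x\|\le R+1$. For large $\omega$, the estimate keeps $\|x\|$ below $R+1$, so it holds for all time.

*B. Avoidance of Zeno Behavior*

The $l$-th event of each channel lies in $[s_l,s_l+T]$, and $s_{l+1}-s_l=\tau$. $\square$

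## 6. Illustrative Example

By Remark 2, the obstruction already appears for the two-input tuning used in the simulations of [15]:
$$(\nu_1,\nu_2)=(1,7),\quad a_1=a_2=0.1,\quad K=I,\quad\sigma=0.75,\quad\alpha=0.8 .$$
Take $H=\frac12\operatorname{diag}(1/\kappa,1)$, $\Gamma(0)=H^{-1}$ and $x(0)=(0,R)^\top$, with any $R>0$. The design condition of [15] reduces to $\alpha>\|H\|$, which holds.

The constants in (5) are $C_0=1$ and $\mu=1/4$. For large $\omega$, the bound (6) exceeds $0.55$, which allows at most five events in $(0,3)$.

Since $e^{-3/4}<1/2$, estimate (5) makes the solution a $1.01$-transfer on $[0,3]$ for large $\omega$. On the other hand, $|M_2|\le7|M_1|$, so (10) applies with $w=(0,1)^\top$ and $\beta=7/\kappa+\mathcal O(1/\omega)$. Every event sequence that achieves (5) therefore has at least $(1-o(1))\kappa/28.28$ events in $(0,3)$, as $\omega\to\infty$. This means at least $36$ events for $\kappa=10^3$, and more than $35{,}000$ for $\kappa=10^6$.

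By Theorem 5, the mean-crossing trigger with $\tau=1$ achieves the rate $1/2$ with one update per channel per unit time. This holds for each $\kappa$ once $\omega$ is large enough.

## 7. Conclusions

For quadratic maps and fast dither, the Hessian independence of the average Newton system does not extend to the number of updates when all channels share one hold of the unfiltered signal. With three or more inputs, the generic cost of halving the error is at least of order $\lambda_n/\lambda_2$. High harmonics reduce the worst case only by a factor of order $m^{1/(n-2)}$. With a fixed dither and a scalar gain, no trigger has a better order of worst-case dwell time than periodic sampling.

Separate events for each channel restore a Hessian-independent rate and dwell time, although the required dither frequency still depends on the map. The corresponding limits for filtered gradient estimates, noisy outputs and dynamic plants remain open.

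## Appendix A. Hyperplane Sections of the Demodulation Curve

We use the following classical result [2, Chapter III, §1].

**General Position Theorem.** *Let $\mathcal C\subset\mathbb{CP}^r$, with $r\ge2$, be an irreducible, possibly singular curve that lies in no hyperplane. For all hyperplanes in a nonempty Zariski-open set, any $r$ distinct intersection points with $\mathcal C$ are linearly independent.*

**Lemma 3.** *Let $n\ge3$ and $\nu_{\min}:=\min_i\nu_i\ge2n-2$. For almost every $v\in\mathbb R^n$, the values of $M$ that are orthogonal to $v$ span $v^\perp$.*

*Proof:* The first step is Sturm's oscillation argument, which holds for any harmonics. For $v\ne0$, the function $v^\top M$ has at least $\nu_{\min}-1$ sign changes in $(0,\pi)$. Otherwise, let $\varphi_j$ be its sign changes. The sine polynomial $\sin\varphi\prod_j(\cos\varphi-\cos\varphi_j)$ has degree below $\nu_{\min}$, so it is orthogonal to $v^\top M$ on $(0,\pi)$. But the product of the two functions has constant sign, a contradiction. Hence $v^\top p$ has at least $2n-3$ distinct zeros in $(-1,1)$.

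Let $\mathcal C$ be the closure of the image of $\zeta\mapsto[p(\zeta)]$ in $\mathbb{CP}^{n-1}$. It is irreducible. It lies in no hyperplane, because the $p_i$ have distinct degrees. We show that all but finitely many of its points have at most two preimages.

Away from finitely many points, the parametrization is an unramified covering, and $\pm1$ and $\infty$ are not preimages. Two preimages can then be written locally as $\cos\varphi$ and $\cos s(\varphi)$, with $s$ holomorphic and $s'\neq0$. For some nonvanishing holomorphic function $b$,
$$\sin\big(\nu_is(\varphi)\big)=b(\varphi)\sin\nu_i\varphi,\qquad i=1,\dots,n .$$
The left side $g$ solves $s'g''-s''g'+\nu_i^2s'^3g=0$. Substituting the right side gives
$$(2s'b'-s''b)\,\nu_i\cot\nu_i\varphi+(s'b''-s''b')+bs'(s'^2-1)\,\nu_i^2=0 .$$

Take three of the harmonics, and let $\nu$ be the largest of them. The determinant with rows $(\nu_i\cot\nu_i\varphi,\,1,\,\nu_i^2)$ is meromorphic and has a pole at $\pi/\nu$, so it is not identically zero. All three coefficients above therefore vanish. This gives $s'^2=1$, and then $b'=0$.

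Thus $s=\pm(\varphi+\varphi_0)$, and $\sin\nu_i(\varphi+\varphi_0)$ is a constant multiple of $\sin\nu_i\varphi$ for every $i$. This forces $\nu_i\varphi_0\in\pi\mathbb Z$ for every $i$, and hence $\varphi_0\in\pi\mathbb Z$. So $\cos s=\pm\cos\varphi$, and there are at most two preimages.

For almost every real $v$, the hyperplane $v^\perp$ avoids the exceptional points and belongs to the Zariski-open set of the theorem, with $r=n-1$. The $2n-3$ real zeros then give at least $n-1$ distinct points of $\mathcal C$. Any $n-1$ of them are linearly independent. By (2), the corresponding values of $M$ span $v^\perp$. $\square$
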